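# Primal Tracks of Least Dimension for the Proximal Points of Prox-Regular Functions

Claude

*Autonomous unpublished manuscript*

Mifflin and Sagastizábal showed that proximal points near a critical point lie on a smooth primal track. They assumed a strongly transversal primal-dual gradient structure, subdifferential regularity, and that zero is a relative interior subgradient. We drop these hypotheses and keep only lower semicontinuity, prox-regularity and prox-boundedness. The proximal points then lie on finitely many tracks, each the graph of a mapping whose components are differences of convex functions. The dimension of the tracks, which can be that of the whole space, is the least possible. It equals both the Hausdorff dimension of the set of proximal points and the largest nearby rank of the Jacobian of the proximal mapping. Our bound on the number of tracks is attained, and the dual track formula remains valid at almost every proximal point. We also characterize the existence of a single track over the $\mathcal U$-space.

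*AMS Subject Classification.* Primary: 90C31, 49J52; Secondary: 26B25, 52A20

KEY WORDS: proximal point, $\mathcal{VU}$-decomposition, identifiable set, prox-regularity.

## 1 Introduction

Suppose that $\bar x$ is a critical point of a nonsmooth function $f$ on $\mathbb R^n$. The $\mathcal{VU}$-theory of [11] splits $\mathbb R^n$ into the span $\mathcal V$ of the subgradients at $\bar x$ and its orthogonal complement $\mathcal U$. Fast methods try to follow a *primal track*, a surface through $\bar x$ that is parametrized by $\mathcal U$ and across which $f$ is V-shaped. They reach it by means of the proximal point mapping

$$p_\mu(x):=\operatorname{argmin}_w\Big\{f(w)+\tfrac\mu2|w-x|^2\Big\}.$$

Mifflin and Sagastizábal justified this in [14] for convex functions, and in [15, Thm. 5.3] for prox-regular and prox-bounded ones. The latter theorem assumes that $f$ has a strongly transversal primal-dual gradient (`pdg`) structure, that it is subdifferentially regular along the resulting $C^2$ track, and that $0\in\operatorname{ri}\partial f(\bar x)$. It concludes that $p_\mu(x)$ is on the track for $\mu$ large and $x$ near $\bar x$. It also gives a formula, the *dual track*, for the shortest subgradient there.

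The smooth case is now well understood. The `pdg` structure can be replaced by partial smoothness [12], [10], [4]. Drusvyatskiy and Lewis [6] showed that a smooth identifiable manifold exists exactly when partial smoothness, prox-regularity and the relative interior condition hold. There are related characterizations by smoothness together with constant rank [6], [13], and sufficient conditions based on tilt stability [7].

Such manifolds exist for generic linear perturbations of a semialgebraic function [5], but they can be absent even in finite-max problems [22]. Results for degenerate points assume a stratification [9] or partial smoothness [17]. Minimal identifiable sets are computed in [6] for functions of polyhedral type, but they need not exist for general convex functions.

Two examples, with $u\in\mathbb R^2$, $v\in\mathbb R$ and minimizer $\bar x=0$, show what else can happen. The function

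$$f(u,v)=\max\{v,\ u_1u_2-v,\ -u_1u_2-v\}$$

violates strong transversality. Its proximal points near $0$ fill the creased surface $v=|u_1u_2|/2$. The function

$$f(u,v)=\max\{v,\ |u|-u_1-v\}$$

has $\mathcal U=\{0\}$, and $0$ is on the boundary of $\partial f(0)$. Its proximal points near $0$ fill a sector of the cone $v=(|u|-u_1)/2$. In both cases there is a two-dimensional track, although it is not smooth.

We prove that this behavior is general. Let $f$ be lower semicontinuous, prox-bounded, and prox-regular at $\bar x$ for $0$. Let $m$ be the dimension of the face of $\partial f(\bar x)$ having $0$ in its relative interior. Let $\kappa\le m$ be the lower limit of such face dimensions at nearby point-subgradient pairs. The main result, Theorem 5.1, gives the following for large $\mu$ and for $x$ near $\bar x$.

- The proximal points lie on at most $\binom m\kappa$ tracks of dimension $n-\kappa$, described by differences of convex (DC) functions.
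- They form a set of positive and finite $(n-\kappa)$-dimensional measure, so no smaller dimension is possible.
- The largest rank of the Jacobian of $p_\mu$ is $n-\kappa$.
- The dual track formula holds at almost every proximal point.

If $\kappa=0$ the track is the whole space, and the theorem shows that this is unavoidable.

It follows that a single track over $\mathcal U$ exists if and only if the Jacobian of $p_\mu$ has rank at most $\dim\mathcal U$ almost everywhere near $\bar x$. Neither smoothness nor constant rank is required, and [15, Thm. 5.3] is a special case. One track of least dimension also suffices for every finite maximum of $C^2$ functions, and for maximum eigenvalue functions with a unique multiplier.

Several of our ideas come from convex geometry. The passage from a ball of subgradients to a DC graph is due to Zajíček [23]. Rataj and Zajíček [18, Sec. 4] refined it to cover, by finitely many DC surfaces, the points where the subdifferential of a Lipschitz convex function contains a ball of fixed dimension and radius. They deduced a finite covering for sets of positive reach, which corresponds to indicator functions here. Lower bounds for singular sets of semiconvex functions appear in [2] and [1]. Our rank statement is a counterpart of Schneider's description of the supports of curvature measures [21, Sec. 4.5]. We add the fact that a uniform radius is automatically available at proximal points, in precisely the dimension for which a matching lower bound holds. We also find the optimal number of tracks.

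Section 2 introduces a convex model of $f$ and the index $\kappa$. Sections 3 and 4 contain the primal and dual results, and Section 5 applies them to proximal points. Section 6 treats max-type functions and shows that the results are sharp.

We write $B_t$ for the open ball of radius $t$ about $0$, $J$ for a Jacobian, and $\mathcal H^k$ for $k$-dimensional Hausdorff measure. Matrices without columns are allowed, with $\mathbb R^0=\{0\}$. Other notation follows [20].

## 2 Notation. Convex model and space decomposition

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc), $\partial f$ is its limiting subdifferential, and $0\in\partial f(\bar x)$. After a translation, $\bar x=0$ and $f(\bar x)=0$. Put

$$G_\varepsilon:=\{(x,g): g\in\partial f(x),\ |x|<\varepsilon,\ |f(x)|<\varepsilon,\ |g|<\varepsilon\},$$

and let $S_\varepsilon$ be the set of first components of these pairs. A set is *identifiable* in the sense of [6] exactly when it contains some $S_\varepsilon$.

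We make two standing assumptions.

**(A1)** $f$ is *prox-bounded*: $f+\frac{r_0}2|\cdot|^2$ is bounded below for some $r_0$.

**(A2)** $f$ is *prox-regular at $\bar x$ for $0$*: there are $\bar\varepsilon\in(0,1]$ and $\rho\ge0$ such that

$$f(x')\ge f(x)+g^\top(x'-x)-\tfrac\rho2|x'-x|^2\quad\text{for }(x,g)\in G_{\bar\varepsilon},\ x'\in B_{\bar\varepsilon}.$$

### 2.1 *A convex model*

The following reduction is standard in the theory of prox-regular functions; compare [16] and [20, Prop. 13.37]. We prove the form that we need.

**Lemma 2.1.** *There are $r\ge1$, $\varepsilon_0>0$ and a finite function $h$, with $h-\frac12|\cdot|^2$ convex, such that the following hold for $\bar\mu:=2r$, $D(x):=\partial h(x)-rx$ and $0<\varepsilon\le\varepsilon_0$.*

(i) *$G_\varepsilon=\{(x,g):g\in D(x),\ |x|<\varepsilon,\ |g|<\varepsilon\}$.*

(ii) *$h\le f+\frac r2|\cdot|^2$ on $B_{\varepsilon_0}$, with equality on $S_{\varepsilon_0}$.*

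(iii) *For $\mu\ge\bar\mu$, the mapping $p_\mu$ is single valued and Lipschitz on $B_{\varepsilon/(5\mu)}$. There $p=p_\mu(x)$ is the only solution of $\mu(x-p)\in D(p)$, and $(p,\mu(x-p))\in G_\varepsilon$.*

*Proof.* Choose $r\ge\rho+1$ with $f\ge-\frac r2|\cdot|^2$ everywhere. This is possible by (A2) at $(0,0)$ inside $B_{\bar\varepsilon}$, and by (A1) outside. Define

$$h(x'):=\tfrac{r-\rho}2|x'|^2+\sup_{(x,g)\in G_{\bar\varepsilon}}\Big\{f(x)+\tfrac\rho2|x|^2+(g+\rho x)^\top(x'-x)\Big\}.$$

The affine functions in the supremum have bounded coefficients, so $h$ is finite. By (A2), $h\le f+\frac r2|\cdot|^2$ on $B_{\bar\varepsilon}$. For $(x,g)\in G_{\bar\varepsilon}$, the affine function indexed by $(x,g)$ gives equality at $x$, and hence $g\in D(x)$. This proves (ii) and one inclusion in (i).

Let $\mu\ge2r$. The proximal objective is lsc and coercive. Comparing any minimizer $p$ with $0$ gives

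$$-\tfrac r2|p|^2\le f(p)\le\mu p^\top x-\tfrac\mu2|p|^2\le\tfrac\mu2|x|^2.$$

With $g:=\mu(x-p)\in\partial f(p)$, it follows that

$$|p|\le4|x|,\qquad |g|\le5\mu|x|,\qquad |f(p)|\le4\mu|x|^2.\tag{1}$$

If $5\mu|x|<\varepsilon\le\bar\varepsilon$, then $(p,g)\in G_\varepsilon$, so $\mu x\in\partial h(p)+(\mu-r)p$. By monotonicity, solutions of this inclusion satisfy $(\mu-r)|p-p'|\le\mu|x-x'|$. This proves (iii) for every $\varepsilon\le\bar\varepsilon$.

Finally, put $\varepsilon_0:=\bar\varepsilon/(10\bar\mu)$, and let $g\in D(p)$ with $|p|,|g|<\varepsilon\le\varepsilon_0$. The point $x:=p+g/\bar\mu$ has $|x|<\frac32\varepsilon$. Hence $p=p_{\bar\mu}(x)$ and $g\in\partial f(p)$. By (1), $|f(p)|\le9\bar\mu\varepsilon^2<\varepsilon$, which completes (i). □

Since $h(0)=0$ and $0\in\partial h(0)$, we have $h\ge\frac12|\cdot|^2$. Item (i) gives

$$\partial f(x)\cap B_{\varepsilon_0}=D(x)\cap B_{\varepsilon_0}\quad\text{for }x\in S_{\varepsilon_0}.\tag{2}$$

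### 2.2 *Faces and $\mathcal{VU}$-decomposition*

For a set $K$ and $y\in K$, let

$$W(K,y):=\{w: y+sw\in K\text{ for all sufficiently small }|s|\}.$$

If $K$ is convex, this is the subspace parallel to the face of $K$ that has $y$ in its relative interior. For $(x,g)\in G_{\varepsilon_0}$, (2) shows that

$$\mathcal V(x,g):=W(\partial f(x),g)=W(D(x),g)$$

is a subspace. We define the *index* of $f$ at $\bar x$ by

$$\kappa:=\lim_{\varepsilon\downarrow0}\ \min\{\dim\mathcal V(x,g):(x,g)\in G_\varepsilon\}.$$

The minimum is an integer and is monotone in $\varepsilon$. We decrease $\varepsilon_0$ so that it equals $\kappa$ for all $\varepsilon\le\varepsilon_0$. Finally, let

$$\mathcal V:=\operatorname{lin}\partial f(\bar x),\qquad\mathcal U:=\mathcal V^\perp,\qquad\mathcal V_0:=\mathcal V(\bar x,0),\qquad m:=\dim\mathcal V_0.$$

For $f$ subdifferentially regular at $\bar x$, the spaces $\mathcal V$ and $\mathcal U$ are those of [15]. We always have $\kappa\le m\le\dim\mathcal V$, and $m=\dim\mathcal V$ means that $0\in\operatorname{ri}\partial f(\bar x)$.

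## 3 Primal results for prox-regular functions

A *primal track of codimension $k$* is a mapping

$$\chi(u)=\bar x+\bar Uu+\bar Vv(u),\qquad u\in\mathbb R^{n-k},$$

or its image. Here $[\bar U\ \bar V]$ is an orthogonal matrix, $v(0)=0$, and each of the $k$ components of $v$ is a difference of finite convex functions. In particular, $\chi$ is locally Lipschitz. The track is *over $\mathcal U$* if the columns of $\bar U$ span $\mathcal U$.

The index records only dimensions. The first lemma converts this information into a uniform size.

**Lemma 3.1.** *Let $\sigma:=\varepsilon_0/(2(n+1)^2)$. For each $(x,g)\in G_{\varepsilon_0/2}$ there is an $n\times\kappa$ matrix $Q$ with orthonormal columns such that*

$$g+Qw\in D(x)\cap B_{\varepsilon_0}\quad\text{whenever }|w|\le\sigma.$$

*Proof.* Put $K:=D(x)$, a compact convex set, and $\tau:=\varepsilon_0/2$. Every $y\in K$ with $|y-g|<\tau$ has $\dim W(K,y)\ge\kappa$.

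Let $E$ be a subspace of dimension less than $\kappa$. If $y$ is an extreme point of $K\cap(g+E^\perp)$, then $W(K,y)\cap E^\perp=\{0\}$. Hence $\dim W(K,y)<\kappa$, and so $|y-g|\ge\tau$.

By the theorems of Minkowski and Carathéodory, $g$ is a convex combination of at most $n+1$ such extreme points. One of them, $y_0$, has weight at least $1/(n+1)$. For $|s|\le1/(n+1)$, the point $g+s(y_0-g)$ is still a convex combination of the same points. Thus there is a unit vector $q\in E^\perp$ with $g\pm\frac\tau{n+1}q\in K$.

Apply this $\kappa$ times, taking $E$ to be the span of the vectors already found. We obtain orthonormal columns $q_1,\dots,q_\kappa$. The convex hull of the points $g\pm\frac\tau{n+1}q_j$ contains $g+Qw$ for $|w|\le\sigma$, because $\sqrt\kappa\le n+1$. Also $|g|+\sigma<\varepsilon_0$. □

Given an orthogonal matrix $[\bar U\ \bar V]$, consider the following version of the $\mathcal U$-Lagrangian of [11]:

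$$L(u;z):=\min_v\{h(\bar Uu+\bar Vv)-z^\top v\}.$$

It is finite and convex in $u$. The minimizer $w(u;z)$ is unique by strong convexity and locally bounded because $h\ge\frac12|\cdot|^2$. It is therefore continuous in $u$. For $\delta>0$, let

$$\Sigma(\bar V,\delta):=\{x:\ z\in\bar V^\top\partial h(x)\text{ whenever }|z|\le\delta\}.$$

**Lemma 3.2.** (i) *For $x=\bar Uu+\bar Vv$,*

$$\bar Ua+\bar Vz\in\partial h(x)\iff v=w(u;z)\ \text{ and }\ a\in\partial_uL(u;z).$$

(ii) *Let $x_j\to0$, and let $K$ be a set each point of which is a limit of a sequence $y_j\in D(x_j)$. If $0\in\operatorname{int}\bar V^\top K$, then there is $\delta>0$ such that $x_j\in\Sigma(\bar V,\delta)$ for all large $j$.*

*Proof.* The left side of (i) says that

$$h(\bar Uu'+\bar Vv')-z^\top v'\ge h(x)-z^\top v+a^\top(u'-u)\quad\text{for all }u',v'.$$

Taking $u'=u$ gives $v=w(u;z)$, and minimizing over $v'$ then gives $a\in\partial_uL(u;z)$. The converse follows from the definition of $L$.

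For (ii), choose points of $K$ whose images under $\bar V^\top$ are the vertices of a simplex with $0$ in its interior. They are limits of points of the convex sets $\partial h(x_j)=D(x_j)+rx_j$. All sufficiently small perturbations of the simplex contain a fixed ball about $0$. □

Let $\bar V_1,\dots,\bar V_N$ be $n\times\kappa$ matrices whose columns are orthonormal and belong to $\mathcal V_0$. We call this family *adequate* if

$$S_\varepsilon\subset\bigcup_{i=1}^N\Sigma(\bar V_i,\delta)\quad\text{for some }\varepsilon,\delta>0.\tag{3}$$

Let $N(m,\kappa)$ be the least number of $\kappa$-dimensional subspaces $Z_i\subset\mathbb R^m$ such that every $\kappa$-dimensional subspace $W$ satisfies $Z_i\cap W^\perp=\{0\}$ for some $i$. A matrix of rank $\kappa$ has a nonzero minor of order $\kappa$, so the coordinate subspaces give $N(m,\kappa)\le\binom m\kappa$. In particular, $N(m,m)=1$.

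**Proposition 3.3.** *There is an adequate family with $N(m,\kappa)$ members.*

*Proof.* Identify $\mathcal V_0$ with $\mathbb R^m$, and let $\bar V_i$ be an orthonormal basis matrix for $Z_i$. If (3) fails, there are pairs

$$(x_j,g_j)\in G_{1/j}\quad\text{with}\quad x_j\notin\Sigma(\bar V_i,1/j)\text{ for every }i.\tag{4}$$

Let $Q_j$ be given by Lemma 3.1. Along a subsequence, $Q_j\to Q$. Each point of $K:=\{Qw:|w|\le\sigma\}$ is a limit of points of $D(x_j)$. The graph of $D$ is closed, so $K\subset D(0)$ and the range of $Q$ lies in $\mathcal V_0$. By the choice of the $Z_i$, some $\bar V_i^\top Q$ is invertible. Lemma 3.2(ii) now contradicts (4). □

Fix any adequate family and write $\Sigma_i:=\Sigma(\bar V_i,\delta)$. Since the columns of $\bar V_i$ lie in $\mathcal V_0$, we can decrease $\delta$ so that $0\in\Sigma_i$ for every $i$. Choose $\varepsilon_1\le\min\{\sigma,\delta/(3r)\}$ for which (3) holds. Complete each $\bar V_i$ to an orthogonal matrix $[\bar U_i\ \bar V_i]$, with Lagrangian $L_i$. With $e_j$ the $j$th unit vector of $\mathbb R^\kappa$, define

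$$v_i(u)_j:=\frac{L_i(u;0)-L_i(u;\delta e_j)}\delta,\qquad j=1,\dots,\kappa,\tag{5}$$

$$\chi_i(u):=\bar U_iu+\bar V_iv_i(u),\qquad\ell_i(u):=L_i(u;0)-\tfrac r2|\chi_i(u)|^2.$$

Formula (5) is the device of [23] and [18, Lemma 4.3].

**Theorem 3.4.** *Each $\chi_i$ is a primal track of codimension $\kappa$. If $p\in S_{\varepsilon_1}\cap\Sigma_i$ and $u:=\bar U_i^\top p$, then*

$$p=\chi_i(u),\qquad f(p)=\ell_i(u),\qquad f(p+\bar V_iw)\ge f(p)+\tfrac\delta2|w|\quad\text{for }|w|\le\varepsilon_1.$$

*In particular, the union of the tracks is identifiable.*

*Proof.* Write $p=\bar U_iu+\bar V_iv$. By Lemma 3.2(i), $v$ attains the minimum defining $L_i(u;z)$ for every $|z|\le\delta$. Thus $L_i(u;z)=h(p)-z^\top v$ for these $z$, and (5) gives $v=v_i(u)$. Taking $p=0$ shows that $v_i(0)=0$. Lemma 2.1(ii) gives $f(p)=\ell_i(u)$.

The minimizing property also gives $h(p+\bar V_iw)\ge h(p)+\delta|w|$. For $|w|\le\varepsilon_1$, Lemma 2.1(ii) then yields

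$$f(p+\bar V_iw)-f(p)\ge\delta|w|-r\big(|p|+\tfrac12|w|\big)|w|\ge\tfrac\delta2|w|.\qquad□$$

The next result shows that no identifiable set has smaller dimension.

**Theorem 3.5.** *For each $\varepsilon\le\varepsilon_0$, the set $S_\varepsilon$ contains*

$$\{\bar Uu+\bar Vw(u):u\in O\}$$

*for some orthogonal matrix $[\bar U\ \bar V]$, some nonempty open set $O\subset\mathbb R^{n-\kappa}$ and some continuous mapping $w$.*

*Proof.* Choose $(\hat x,\hat g)\in G_\varepsilon$ with $\dim\mathcal V(\hat x,\hat g)=\kappa$, and let the columns of $\bar V$ span this subspace. Write

$$\hat x=\bar U\hat u+\bar V\hat v,\qquad\hat g+r\hat x=\bar U\hat a+\bar V\hat z.$$

Put $\phi:=L(\cdot\,;\hat z)$ and $x(u):=\bar Uu+\bar Vw(u;\hat z)$. By Lemma 3.2(i), $x(\hat u)=\hat x$, $\hat a\in\partial\phi(\hat u)$, and

$$\bar Ua+\bar V\hat z-rx(u)\in D(x(u))\quad\text{for all }a\in\partial\phi(u).$$

By continuity and Lemma 2.1(i), there is an open neighborhood $\Omega$ of $(\hat u,\hat a)$ such that $x(u)\in S_\varepsilon$ whenever $(u,a)\in\Omega$ for some $a\in\partial\phi(u)$.

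If $\hat a\pm b\in\partial\phi(\hat u)$, then $\bar Ub\in\mathcal V(\hat x,\hat g)$, which forces $b=0$. So $\hat a$ is an extreme point of $\partial\phi(\hat u)$. This subdifferential is the convex hull of the compact set of limits of gradients of $\phi$ at points tending to $\hat u$ [19, Thm. 25.6]. Hence $\hat a$ is such a limit, and $\Omega$ contains a pair $(u',\nabla\phi(u'))$.

Subgradients of $\phi$ at $u$ tend to $\nabla\phi(u')$ as $u\to u'$. Thus $x(u)\in S_\varepsilon$ on a neighborhood $O$ of $u'$. For later use, note that we may take $u'=\hat u$ if $\phi$ is differentiable there. □

## 4 Dual results for prox-regular functions

For $p\in S_{\varepsilon_0}$, the convex set $\partial f(p)\cap B_{\varepsilon_0}$ has dimension at least $\kappa$. We call $p$ *ordinary* if the dimension is exactly $\kappa$. By (2), this is equivalent to $\dim\partial h(p)=\kappa$. If $\partial f(p)$ is convex, it means that $\dim\partial f(p)=\kappa$.

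**Theorem 4.1.** *Almost every point of $S_{\varepsilon_1}$, with respect to $\mathcal H^{n-\kappa}$, is ordinary. If $p\in S_{\varepsilon_1}\cap\Sigma_i$ is ordinary and $u:=\bar U_i^\top p$, then $\chi_i$ and $\ell_i$ are differentiable at $u$, and*

$$\gamma_i(u):=J\chi_i(u)\big[J\chi_i(u)^\top J\chi_i(u)\big]^{-1}\nabla\ell_i(u)\tag{6}$$

*is the unique element of least norm in $\partial f(p)$.*

*Proof.* Let $p\in S_{\varepsilon_1}\cap\Sigma_i$, drop the index $i$, and put $K:=\partial h(p)$. Since $0\in\operatorname{int}\bar V^\top K$, the kernel of $\bar V^\top$ meets $\operatorname{ri}K$ [19, Thm. 6.6]. Its intersection with $K$ therefore has dimension $\dim K-\kappa$. By Lemma 3.2(i), this intersection is $\bar U\partial_uL(u;0)$.

So $p$ is ordinary exactly when the convex function $L(\cdot\,;0)$ is differentiable at $u$. The exceptional values of $u$ form a null set, and its image under the locally Lipschitz mapping $\chi$ is $\mathcal H^{n-\kappa}$-null. Together with (3), this proves the first assertion.

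Now let $p$ be ordinary. Then $\bar V^\top$ maps $\operatorname{aff}K$ bijectively onto $\mathbb R^\kappa$, so

$$\operatorname{aff}K=\{\bar Ua(z)+\bar Vz:z\in\mathbb R^\kappa\}$$

for an affine mapping $a$. Lemma 3.2(i) gives $\partial_uL(u;z)=\{a(z)\}$ for $|z|\le\delta$. By (5), $v$ is differentiable at $u$ and $a(z)=a(0)-Jv(u)^\top z$.

Since $J\chi=\bar U+\bar VJv$, the set $\operatorname{aff}K$ is described by the equation $J\chi(u)^\top y=a(0)$. Also $\nabla\ell(u)=a(0)-rJ\chi(u)^\top p$. Hence

$$\operatorname{aff}D(p)=\{g:J\chi(u)^\top g=\nabla\ell(u)\},$$

and $\gamma(u)$ is the shortest vector in this affine set.

Choose $g$ with $(p,g)\in G_{\varepsilon_1}$, and take $Q$ from Lemma 3.1. Comparing dimensions gives $\operatorname{aff}D(p)=g+\operatorname{range}Q$, so $\gamma(u)=g-QQ^\top g$. Because $|Q^\top g|<\sigma$, this vector belongs to $D(p)\cap B_{\varepsilon_0}$. The conclusion follows from (2). □

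## 5 Tracks and proximal points

We can now state the main result.

**Theorem 5.1.** *Let $f$ be lsc, prox-bounded, and prox-regular at $\bar x$ for $0\in\partial f(\bar x)$. Let $\kappa$ be its index and $m=\dim\mathcal V_0$. Then there are constants $\bar\mu,\eta,c>0$, primal tracks $\chi_1,\dots,\chi_N$ of codimension $\kappa$ with*

$$N\le N(m,\kappa)\le\binom m\kappa,$$

*and locally Lipschitz functions $\ell_1,\dots,\ell_N$ with the following properties. For every $\mu\ge\bar\mu$ and $0<t\le\eta/\mu$, the mapping $p_\mu$ is single valued and Lipschitz on $\bar x+B_t$. Let $P:=p_\mu(\bar x+B_t)$.*

(i) *For each $p\in P$ there is an $i$ such that, with $u:=\bar U_i^\top(p-\bar x)$,*

$$p=\chi_i(u),\qquad f(p)=\ell_i(u),\qquad f(p+\bar V_iw)\ge f(p)+c|w|\quad\text{for }|w|\le\eta.$$

(ii) *If $p\in P$ is ordinary, as is the case $\mathcal H^{n-\kappa}$-almost everywhere, then for this $i$ formula (6) gives*

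$$\gamma_i(u)=\operatorname{argmin}\{|g|^2:g\in\partial f(p)\}.$$

(iii) *$P$ contains a topological manifold of dimension $n-\kappa$, and $0<\mathcal H^{n-\kappa}(P)<\infty$.*

(iv) *At every point of differentiability in $\bar x+B_t$ we have $\operatorname{rank}Jp_\mu\le n-\kappa$. Equality holds on a set of positive Lebesgue measure.*

*Proof.* Use the tracks of any adequate family; Proposition 3.3 supplies one of the stated size. Put $\eta:=\varepsilon_1/5$ and $c:=\delta/2$. If $(p,g)\in G_{t/2}$, then $p+g/\mu\in B_t$, and its proximal point is $p$ by Lemma 2.1(iii). The same lemma therefore gives

$$S_{t/2}\subset P\subset S_{\varepsilon_1}.\tag{7}$$

Items (i) and (ii) follow from (3) and Theorems 3.4 and 4.1.

A bounded part of a track has finite $\mathcal H^{n-\kappa}$ measure. By Theorem 3.5 with $\varepsilon=t/2$, the set $P$ contains a continuous graph whose orthogonal projection is a nonempty open set $O\subset\mathbb R^{n-\kappa}$. This proves (iii).

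For (iv), let $x\in B_t$, $p:=p_\mu(x)$ and $g:=\mu(x-p)$. For small $w\in\mathcal V(p,g)$ we have $g+w\in D(p)$, so

$$p_\mu(x+w/\mu)=p.\tag{8}$$

Since $\dim\mathcal V(p,g)\ge\kappa$, the rank is at most $n-\kappa$.

If $\kappa=n$ we are done. Otherwise let $\bar U$ be the matrix belonging to $O$, and consider the Lipschitz mapping $\Phi:=\bar U^\top p_\mu$ on $B_t$. For each $u\in O$ the fiber $\Phi^{-1}(u)$ is nonempty, and by (8) it contains a $\kappa$-dimensional ball. The coarea formula [8, Sec. 3.4] gives

$$\int_{B_t}\sqrt{\det(J\Phi\,J\Phi^\top)}\,dx=\int_{\mathbb R^{n-\kappa}}\mathcal H^\kappa(\Phi^{-1}(u))\,du>0.$$

So $J\Phi$ has rank $n-\kappa$ on a set of positive measure, and therefore so does $Jp_\mu$. □

The tracks do not depend on $\mu$. Thus $p_{\mu_k}(x_k)$ is eventually on them whenever $\mu_k\ge\bar\mu$ and $\mu_k|x_k-\bar x|\to0$.

In general the tracks also contain points that are not proximal points. The next result characterizes the situation of $\mathcal{VU}$-theory, in which the proximal points fill one track over $\mathcal U$.

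**Corollary 5.2.** *In the setting of Theorem 5.1, the following are equivalent:*

(a) *$\kappa=\dim\mathcal V$;*

(b) *$\operatorname{rank}Jp_\mu\le\dim\mathcal U$ almost everywhere on $\bar x+B_t$;*

(c) *$P$ has Hausdorff dimension less than $\dim\mathcal U+1$;*

(d) *distinct points of $P$ have distinct $\mathcal U$-components.*

*If they hold, then $0\in\operatorname{ri}\partial f(\bar x)$, and $P$ is a neighborhood of $\bar x$ in a single primal track $\chi$ over $\mathcal U$. Moreover, $\ell=f\circ\chi$ near $0$, and each component of $v$ is a difference of two convex functions that are $o(|u|)$. In particular, the track is tangent to $\mathcal U$ at $\bar x$.*

*Proof.* Since $n-\kappa\ge\dim\mathcal U$, items (iii) and (iv) show that (a), (b) and (c) are equivalent. If (d) holds, a manifold of dimension $n-\kappa$ is mapped continuously and injectively into $\mathcal U$. Invariance of domain then gives (a).

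If (a) holds, then $\mathcal V_0=\mathcal V$ and $\kappa=m$. So $0\in\operatorname{ri}\partial f(\bar x)$ and there is one track, which is over $\mathcal U$. This gives (d).

In this case (2) and convexity give $\partial h(0)\subset\mathcal V$. By Lemma 3.2(i), $L(0;z)=0$ and $\partial_uL(0;z)=\{0\}$ for $|z|\le\delta$. So the convex functions in (5) are $o(|u|)$.

Finally, use the proof of Theorem 3.5 with $(\hat x,\hat g)=(0,0)$ and $u'=0$. It shows that every small $u$ is the $\mathcal U$-component of a point of $S_{t/2}\subset P$. That point must be $\chi(u)$, and then $\ell(u)=f(\chi(u))$. □

We now recover the theorem of Mifflin and Sagastizábal, without the identification result of [10] used in their proof.

**Corollary 5.3.** *Under the hypotheses of* [15, Thm. 5.3], *the conditions of Corollary 5.2 hold. The track agrees near $\bar x$ with the $C^2$ track of* [15], *and (6) gives the shortest subgradient at each of its points near $\bar x$.*

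*Proof.* Denote the $C^2$ track by $\chi^*$, and let $\bar U$ and $\bar V$ be orthonormal basis matrices for $\mathcal U$ and $\mathcal V$. By regularity, the Clarke and limiting subdifferentials agree along $\chi^*$. We use three facts from [15, Thm. 3.1, Prop. 3.2, Thm. 4.2(i)], valid for small $u$:

- $\bar U^\top\chi^*(u)=u$, and $f\circ\chi^*$ is continuous;
- $\dim\partial f(\chi^*(u))=\dim\mathcal V$;
- each element of $\partial f(0)$ is a limit of subgradients at $\chi^*(u)$ as $u\to0$.

Let $(x_j,g_j)\in G_{1/j}$ and $u_j:=\bar U^\top x_j$. Since $0\in\operatorname{ri}\partial f(0)$, Lemmas 2.1(i) and 3.2(ii), with $K=\partial f(0)\cap B_{\varepsilon_0}$, give $\chi^*(u_j)\in\Sigma(\bar V,\delta')$ for some $\delta'>0$ and all large $j$.

The vectors $z_j:=\bar V^\top(g_j+rx_j)$ tend to $0$. By Lemma 3.2(i), both $x_j$ and $\chi^*(u_j)$ eventually have $\mathcal V$-component $w(u_j;z_j)$, so they are equal. Hence some $S_\varepsilon$ lies on $\chi^*$. This gives (d) for small $t$, and therefore (a), and it identifies the two tracks near $\bar x$. By the second fact, all their points near $\bar x$ are ordinary. □

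## 6 Max-type functions and sharpness

### 6.1 *A first-order bound for the index*

Suppose that near $\bar x$

$$f(x)=\max_{\alpha\in\Delta}\alpha^\top F(x),\tag{9}$$

where $\Delta\subset\mathbb R^d$ is compact and convex and $F$ is $C^2$. Let $\Delta(x)$ be the face of $\Delta$ on which the maximum is attained. Then $f$ is prox-regular and $\partial f(x)=JF(x)^\top\Delta(x)$ [20, Thm. 10.6, Prop. 13.32]. With $A:=JF(\bar x)$, define

$$\Lambda:=\{\alpha\in\Delta(\bar x):A^\top\alpha=0\},$$

$$\kappa_\Delta:=\lim_{\varepsilon\downarrow0}\min\{\dim W(\Delta,\alpha):\alpha\in\Delta,\ \operatorname{dist}(\alpha,\Lambda)<\varepsilon\}.$$

The multiplier set $\Lambda$ and the integer $\kappa_\Delta$ depend only on $\Delta$, $F(\bar x)$ and $A$.

**Theorem 6.1.** *Let $f$ be lsc, prox-bounded and of the form (9), with $0\in\partial f(\bar x)$.*

(i) *We have $\kappa\ge\kappa_\Delta$.*

(ii) *If $\Delta$ is a polytope, Theorem 5.1 holds with one track.*

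(iii) *If $\Lambda=\{\bar\alpha\}$ and $\dim W(\Delta,\bar\alpha)=\kappa_\Delta$, then $\kappa=\kappa_\Delta$ and Theorem 5.1 holds with one track.*

(iv) *If $\Delta(\bar x)=\Delta$ and $\mathcal U\ne\{0\}$, there is a $C^\infty$ mapping $\tilde F$, with the same value and Jacobian as $F$ at $\bar x$, whose max-function has index exactly $\kappa_\Delta$.*

*Proof.* (i) Take $(x_j,g_j)\in G_{1/j}$ with $\dim\mathcal V(x_j,g_j)=\kappa$. Let $\alpha_j$ be an extreme point of

$$\{\alpha\in\Delta(x_j):JF(x_j)^\top\alpha=g_j\}.$$

All cluster points of $(\alpha_j)$ belong to $\Lambda$, so $\dim W(\Delta,\alpha_j)\ge\kappa_\Delta$ for large $j$. Since $\Delta(x_j)$ is a face, $W(\Delta,\alpha_j)=W(\Delta(x_j),\alpha_j)$. The matrix $JF(x_j)^\top$ maps this subspace into $\mathcal V(x_j,g_j)$, and does so injectively because $\alpha_j$ is extreme.

(ii) Consider the subspaces $W(A^\top E,0)$ of dimension at least $\kappa$, where $E$ is a face of $\Delta(\bar x)$ with $0\in A^\top E$. They are finite in number and lie in $\mathcal V_0$. A generic $\kappa$-dimensional subspace of $\mathcal V_0$ meets each of their orthogonal complements only at $0$. If $\bar V$ is an orthonormal basis matrix for it, then $\bar V^\top$ maps each of them onto $\mathbb R^\kappa$.

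Suppose that the family $\{\bar V\}$ is not adequate, and take pairs as in (4). Along a subsequence, $\Delta(x_j)$ is a fixed face $E\subset\Delta(\bar x)$. Then $\partial f(x_j)\to A^\top E$ in the Hausdorff metric. Passing to the limit in Lemma 3.1, with the help of (2), shows that $A^\top E$ contains a $\kappa$-dimensional ball centered at $0$. So $W(A^\top E,0)$ is one of our subspaces. By (2), Lemma 3.2(ii) applies to $K=A^\top E\cap B_{\varepsilon_0}$, which contradicts (4).

(iii) If $\pm w\in\partial f(\bar x)$, write $\pm w=A^\top\alpha_\pm$ with $\alpha_\pm\in\Delta(\bar x)$. Their midpoint is in $\Lambda$, so it equals $\bar\alpha$. Hence $\mathcal V_0\subset A^\top W(\Delta,\bar\alpha)$. With (i), this gives $m\le\kappa_\Delta\le\kappa\le m$, and $N(m,m)=1$.

(iv) We use Asplund's theorem [3]: a point of a compact convex set lying in a face of dimension at most $k$ is a limit of points lying in exposed faces of dimension at most $k$. Here the whole set counts as exposed by $0$. The theorem provides vectors $y_j$ that expose faces $E_j$ of $\Delta$ with $\dim E_j\le\kappa_\Delta$, and points $\alpha_j\in E_j$ with $\operatorname{dist}(\alpha_j,\Lambda)\to0$.

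Let $\beta_j$ be a $C^\infty$ function supported in $I_j:=(2^{-j-1},2^{-j})$ and equal to $1$ near some $s_j\in I_j$. If $t_j>0$ decreases fast enough, then $\psi:=\sum_jt_j\beta_jy_j$ is $C^\infty$ and vanishes at $0$ with all its derivatives. For a unit vector $e\in\mathcal U$, put

$$\tilde F(x):=F(0)+Ax+\psi(e^\top x).$$

Its max-function $\tilde f$ is Lipschitz, and so prox-bounded.

For every $\alpha\in\Delta$ we have $\alpha^\top F(0)=0$ and $\alpha^\top Ae=0$. Thus $\alpha^\top\tilde F(s_je)=t_j\alpha^\top y_j$, while $J\tilde F(s_je)=A$. So $\partial\tilde f(s_je)=A^\top E_j$. This set has dimension at most $\kappa_\Delta$ and contains $A^\top\alpha_j\to0$. The index of $\tilde f$ is therefore at most $\kappa_\Delta$, and (i) gives equality. □

By (i), the single condition $\kappa_\Delta=\dim\mathcal V$ guarantees a track over $\mathcal U$. It takes the place of both strong transversality and the relative interior condition. In the setting of (iv), no weaker condition on the first-order data can do so.

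**Corollary 6.2.** *Let $f$ be prox-bounded, with $0\in\partial f(\bar x)$.*

(i) *Let $f$ be a maximum of finitely many $C^2$ functions, and let $q$ be the least number of active gradients at $\bar x$ whose convex hull contains $0$. Then Theorem 5.1 holds with one track, of codimension at least $q-1$.*

(ii) *Let $f(x)=\lambda_{\max}(M(x))$, with $M$ a symmetric $C^2$ matrix function, and let $q$ be the least rank of a multiplier. Then $\kappa\ge q(q+1)/2-1$. If the multiplier is unique, equality holds and one track suffices.*

*Proof.* In (i), $\Delta$ is a simplex, and $\dim W(\Delta,\alpha)$ is one less than the size of the support of $\alpha$. In (ii), $\Delta$ consists of the positive semidefinite matrices of trace one. There $W(\Delta,Y)$ is the space of symmetric traceless matrices whose range is contained in that of $Y$.

Support size and rank are lower semicontinuous, and $\Lambda$ is compact. So $\kappa_\Delta$ equals $q-1$ and $q(q+1)/2-1$, respectively. Apply Theorem 6.1. □

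### 6.2 *Number and regularity of the tracks*

The dimension in Theorem 5.1 is optimal for each individual function. The number and regularity of the tracks are optimal over the class, even for convex functions.

**Proposition 6.3.** (i) *For $0<k<m$ there is a finite convex function on $\mathbb R^{1+m}$ with $0\in\operatorname{ri}\partial f(0)$, $\dim\mathcal V=m$ and index $k$, for which no set $P$ in Theorem 5.1 is covered by fewer than $N(m,k)$ tracks of codimension $k$.*

(ii) *Let $v$ have components $b_j-a_j$, where $a_j$ and $b_j$ are finite, convex and $o(|u|)$. Then there is a finite convex function satisfying the conditions of Corollary 5.2 whose track agrees near $0$ with the graph of $v$.*

*Proof.* (i) Let $(W_j)$ be a sequence of $k$-dimensional subspaces of $\mathbb R^m$, every tail of which is dense among such subspaces. Let $\Pi_j$ be the orthogonal projector onto $W_j^\perp$. Choose nonzero $C^2$ functions $\theta_j\ge0$, supported in $I_j$, with $|\theta_j''|\le1$. Define

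$$f(s,w):=\max_{|z|\le1}\Big\{z^\top w+s^2-\sum_j\theta_j(s)|\Pi_jz|\Big\}.$$

For fixed $z$, the expression in braces is a pointwise limit of convex functions, so $f$ is convex. Equivalently,

$$f(s,w)=s^2+\operatorname{dist}(w,C(s)),$$

where $C(s)$ is the closed ball of radius $\theta_j(s)$ about $0$ in $W_j^\perp$ for $s\in I_j$, and $C(s)=\{0\}$ otherwise. Since $\theta_j(s)\le s^2/2$, we have $\partial f(0)=\{0\}\times\{z:|z|\le1\}$.

Off the set $T:=\{(s,w):w\in C(s)\}$, all subgradients have norm at least $1$. On $T$, the vector $(2s,0)$ is a subgradient. By (7), $T\cap B_\varepsilon\subset P\subset T$ for some $\varepsilon>0$. These sets have Hausdorff dimension $1+m-k$, so the index is $k$.

Suppose that $N$ tracks of codimension $k$ cover $P$, and let $\lambda$ be a common Lipschitz constant for their mappings $v_i$ on $B_\varepsilon$. For large $j$, the set $T\cap B_\varepsilon$ contains a nonempty relatively open subset of $\mathbb R\times W_j^\perp$. Tracks are closed, so one of them contains a smaller such subset. For that track,

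$$|\bar V_i^\top y|\le\lambda|\bar U_i^\top y|\quad\text{for all }y\in\mathbb R\times W_j^\perp.$$

By density, for every $k$-dimensional $W$ there is an $i$ for which this inequality holds on $\mathbb R\times W^\perp$. The range of $\bar V_i$ then meets $\mathbb R\times W^\perp$ only at $0$. Its projection $Z_i$ to $\mathbb R^m$ therefore has dimension $k$ and satisfies $Z_i\cap W^\perp=\{0\}$. Hence $N\ge N(m,k)$.

(ii) Take

$$f(u,w):=\sum_j\max\{2a_j(u)+w_j,\ 2b_j(u)-w_j\}.$$

Then $\partial f(0)$ is the product of $\{0\}$ and the cube $\{z:|z_j|\le1\}$. Off the graph of $v$, every subgradient has a component equal to $\pm1$. So $P$ lies on this graph, and Corollary 5.2 applies. □

Prox-regularity cannot be omitted from Theorem 5.1. For the indicator function of the middle-thirds Cantor set, the proximal points of any neighborhood of the minimizer $0$ form a set of dimension $\log2/\log3$.

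## 7 Concluding remarks

Near a critical point of an lsc, prox-bounded function that is prox-regular there for $0$, each proximal step with large $\mu$ acts as a $\mathcal V$-step. It lands on one of finitely many fixed tracks, at a sharp local minimizer of $f$ in $\kappa$ transverse directions. The additional hypotheses of [15] ensure that there is only one track, that it lies over $\mathcal U$, and that it is $C^2$.

By Proposition 6.3, a method intended for the general case must allow for several tracks and for tracks with kinks. We have not studied Newton steps along such tracks. Theorem 4.1 supplies the gradient for such a step at every ordinary point.
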